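# Nearly Tight Regret for Multi-Objective Linear Bandits with Monotone Random Scalarization, and Limits for Neural Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Random scalarization lets a practitioner steer a multi-objective bandit through a prior over preferences. Existing guarantees are of order $\sqrt T$ and treat the Lipschitz constants of the scalarizations as bounded. We study every monotone scalarization family and every known prior under which the family has integrable range. For linear bandits with $m$ objectives and dimension $d\ge 2m$, one variational formula gives the minimax regret up to a squared logarithm. The model allows any finite number of arms, parameter norms up to $B\ge\sqrt{2m+8}$, and noise shared across objectives, and it clips means to the unit cube before scalarizing. The formula is attained by scalarizing *lower* confidence bounds and adding a bonus outside the scalarization. For the hypervolume scalarization with uniform weights and any fixed $m\ge2$, the optimal horizon exponent is $2/3$. The $\Omega(T^{2/3})$ bound already holds for four-armed neural bandits of effective dimension at most five. Finally, if the Lipschitz constants only have bounded mean, the kernel forms of scalarized UCB and Thompson sampling can have nearly linear regret where $\widetilde O(T^{2/3})$ is attainable.

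## 1 Introduction

In a multi-objective multi-armed bandit (MOMAB), each action returns a vector of rewards, and different users rank these vectors differently [Drugan and Nowé, 2013]. Random scalarization describes the users by monotone functions $\mathcal S_\lambda$ and a prior $p(\lambda)$. Each round serves one preference drawn from the prior [Paria *et al.*, 2019].

Cheng *et al.* [2025] combined this framework with neural networks. For $m$ objectives and effective dimension $\tilde d$, they state regret bounds of $\widetilde O(m\tilde d\sqrt T)$ for an upper confidence bound method (MONeural-UCB) and $\widetilde O(\tilde d\sqrt{mT}/\tilde p^m)$ for a Thompson sampling method (MONeural-TS), where $\tilde p<1$ is a constant. They allow any prior and a Lipschitz constant $L_\lambda$ that depends on the preference. Neither appears in the bounds.

However, standard families have unbounded $L_\lambda$. The hypervolume scalarization is one example, and the $\varepsilon$-constraint method is not even continuous. In these families, a small estimation error can matter greatly to a few users, while serving the other users does nothing to reduce it.

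This work determines how the family and the prior affect the regret. The answer is a quantity $\Psi$, defined in Section 4, that involves only one round and no learning algorithm. Our contributions are as follows.

- **An algorithm.** For every monotone family with integrable range and every known prior, one index rule has regret $\widetilde O(\Psi(T,\tilde d^2))$ with kernel rewards. This includes the neural tangent kernel (NTK).
- **A matching lower bound.** For each such family and prior separately, every learner has regret $\Omega(\Psi(T,d^2))$ on some linear instance of dimension $d\ge2m$. The constant is absolute. The instance uses many arms, shared noise and clipped means. A second bound, weaker in the dimension, holds for the NTK with means in $[0,1]$.
- **Explicit rates.** In this linear model, with $m\ge2$ and large $T$, uniform hypervolume weights give $\widetilde\Theta_m((dT)^{2/3})$, and uniform $\varepsilon$-constraints give $\widetilde\Theta((mdT)^{2/3})$. Directional Chebyshev scalarization with Dirichlet weights realizes every exponent in $[1/2,1)$.
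- **A separation.** A learner that sees the prior only through the preferences it serves cannot be near-optimal for all priors. For a horizon-dependent prior with $\mathbb E L_\lambda\le2$, the kernel forms of MONeural-UCB and MONeural-TS with standard confidence multipliers have regret $\widetilde\Omega(T)$.

| Paper | Model | Scalarization | Regret |
|---|---|---|---|
| [Chowdhury and Gopalan, 2021] | Kernel | Uniformly Lipschitz | $\widetilde O(\tilde d\sqrt{mT})$ |
| [Cheng *et al.*, 2025] | Neural | Lipschitz, constants suppressed | $\widetilde O(m\tilde d\sqrt T)$ |
| **Theorem 1** | Kernel, including NTK | Monotone, integrable range | $\widetilde O(\Psi(T,\tilde d^2))$ |
| **Theorem 2** | Linear, $d\ge2m$ | Monotone, integrable range | $\widetilde\Theta(\Psi(T,d^2))$ |
| **Theorems 3 and 4** | NTK, four arms, $\tilde d\le5$ | Hypervolume, uniform weights | $\Omega_m(T^{2/3})$ |

Table 1: **Regret under random scalarization.** The first row is specialized to unrelated objectives with a common kernel.

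## 2 Related Work

### 2.1 Neural and Structured Bandits

Zhou *et al.* [2020] and Zhang *et al.* [2021] analyzed neural bandits through the NTK [Jacot *et al.*, 2018] and the confidence sets of linear bandits [Abbasi-Yadkori *et al.*, 2011]. We use the same confidence sets. Our lower bound uses a hypercube of parameters and coordinatewise testing, as is standard for linear bandits [Dani *et al.*, 2008; Lattimore and Szepesvári, 2020].

Our formula is modeled on the offset decision-estimation coefficient [Foster *et al.*, 2021]. That theory and its constrained refinement [Foster *et al.*, 2023] cover general problems with bounded rewards. Their upper and lower bounds differ by an estimation complexity, which here is polynomial in $m$ and $d$. Monotonicity lets us close this gap and drop boundedness.

Contextual information-directed sampling also plans exploration using a known context distribution [Kirschner *et al.*, 2020], and opportunistic bandits explore when stakes are low [Wu *et al.*, 2018]. Quadratic uncertainty bonuses appear in [Xu and Zeevi, 2020]. Our tuning rule follows the idea of AdaHedge [de Rooij *et al.*, 2014]. The exponent $2/3$ is familiar from partial monitoring [Bartók *et al.*, 2014].

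### 2.2 Multi-Objective Bandits

Paria *et al.* [2019] proved Bayesian bounds for random scalarization, and Chowdhury and Gopalan [2021] proved frequentist ones. Both assume $\sup_\lambda L_\lambda<\infty$. Golovin and Zhang [2020] introduced the hypervolume scalarization. Zhang [2024] analyzed it in linear bandits with rewards bounded away from the reference point. The lower bounds there concern approximating a Pareto front by $T$ points, which is a different loss from ours. Other recent work treats Pareto regret [Park *et al.*, 2025; Guan and Xu, 2026]. We know of no earlier bound that is tight for each scalarization family and prior.

## 3 Problem Setting

**Model:** There are $T$ rounds with contexts $\{\mathbf x_{t,a}\}_{a\in[K]}$ fixed in advance. In round $t$, the learner observes the current contexts and a preference $\lambda_t\sim p$, drawn independently of the past. It then selects an arm $a_t$. The learner knows $T$, $p$ and the scalarization family.

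**Rewards:** The learner observes
$$r^i_t=h^i(\mathbf x_{t,a_t})+\xi^i_t,\qquad i\in[m].$$
Each $\xi_t^i$ is centered and $1$-sub-Gaussian given the past, $\lambda_t$ and $a_t$. As in [Cheng *et al.*, 2025], the noise coordinates need not be independent.

**Performance Metric:** We make one assumption on the preferences.

**Assumption 1.** *The function $\mathcal S_\lambda(\mathbf r)$ is jointly measurable and nondecreasing in each coordinate of $\mathbf r\in[0,1]^m$. Its range is integrable:*
$$\bar S:=\mathbb E_\lambda[\mathcal S_\lambda(\mathbf 1)-\mathcal S_\lambda(\mathbf 0)]<\infty.$$

Subtracting a function of $\lambda$, we take $\mathcal S_\lambda(\mathbf 0)=0$. We extend $\mathcal S_\lambda$ to $\mathbb R^m$ by clipping each coordinate to $[0,1]$. With $\mathbf h=(h^1,\dots,h^m)$, the regret is
$$\mathcal R_T=\mathbb E\sum_{t=1}^T\Big[\max_a\mathcal S_{\lambda_t}(\mathbf h(\mathbf x_{t,a}))-\mathcal S_{\lambda_t}(\mathbf h(\mathbf x_{t,a_t}))\Big].$$
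This is the cumulative regret of Paria *et al.* [2019]. Cheng *et al.* [2025] write the noisy reward inside $\mathcal S_\lambda$ in their definition, although their algorithms scalarize estimates of the mean. All our statements concern scalarized means.

**Reward Approximation:** We assume $h^i(\mathbf x)=\langle\theta^i,\phi(\mathbf x)\rangle$ for a known feature map with $\|\phi\|\le1$, where $\|\theta^i\|\le B$ for a known $B\ge1$. The learner also knows a number $\Gamma\ge1$ such that, for every choice of arms,
$$\log\det\Big(\mathbf I+B^2\sum_t\phi(\mathbf x_{t,a_t})\phi(\mathbf x_{t,a_t})^\top\Big)\le\Gamma.$$

In the *linear model*, $\phi\in\mathbb R^d$, and any $\Gamma\ge d\log(1+B^2T)$ is valid. We write $\mathcal R^*_T(d,B)$ for its minimax regret over all finite $K$.

In the *neural model*, $\phi$ is the feature map of the depth-$\ell$ ReLU NTK on unit vectors, scaled to have unit diagonal. Let $\mathbf H$ be the Gram matrix of the $TK$ contexts. The effective dimension is
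$$\tilde d=\frac{\log\det(\mathbf I+B^2\mathbf H)}{\log(1+B^2TK)},$$
and any $\Gamma\ge\tilde d\log(1+B^2TK)$ is valid. If $\mathbf H\succ0$, the norm condition reads $\mathbf h^{i\top}\mathbf H^{-1}\mathbf h^i\le B^2$, where $\mathbf h^i$ lists the values of $h^i$ on the contexts.

Tildes in asymptotic notation hide logarithms of $m,B,T$, and also of $K$ in bounds involving $\tilde d$.

## 4 Multi-Objective Pessimism with a Bonus (MO-PB)

### 4.1 Learning Algorithm

The algorithm describes its uncertainty by one cube per arm.

**Definition 1.** *A configuration $\mathcal C$ is a finite list of cubes $[\mathbf y_a,\mathbf y_a+w_a\mathbf 1]\subseteq[0,1]^m$ with $w_a\geq0$. For a price $\eta\ge0$, define*
$$g_\eta(\lambda;\mathcal C)=\max_a\mathcal S_\lambda(\mathbf y_a+w_a\mathbf 1)-\max_a\big\{\mathcal S_\lambda(\mathbf y_a)+\eta w_a^2\big\},\qquad \varphi_\eta(\mathcal C)=\mathbb E_\lambda\, g_\eta(\lambda;\mathcal C).$$

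The first maximum is the best value that could be available. The second is the best value that can be guaranteed, when the information $w_a^2$ from a pull is credited at price $\eta$.

Write $\phi_s=\phi(\mathbf x_{s,a_s})$ and set
$$\mathbf U_t=B^{-2}\mathbf I+\sum_{s\le t}\phi_s\phi_s^\top,\qquad \hat\theta^i_t=\mathbf U_t^{-1}\sum_{s\le t}\phi_sr^i_s,$$
$$\hat h^i_{t,a}=\langle\hat\theta^i_{t-1},\phi(\mathbf x_{t,a})\rangle,\qquad \sigma_{t,a}=\|\phi(\mathbf x_{t,a})\|_{\mathbf U_{t-1}^{-1}}.$$
The last two quantities can be computed from kernel evaluations. Finally, let
$$\beta=1+\sqrt{\Gamma+2\log(mT)},\qquad D=8\beta^2\Gamma.$$

**Algorithm 1 (MO-PB).** Set $\eta_1=0$. For $t=1,\dots,T$:

1. For each arm, set $w_{t,a}=\min\{1,2\beta\sigma_{t,a}\}$. Let $y^i_{t,a}$ be the point of $[0,1-w_{t,a}]$ closest to $\hat h^i_{t,a}-w_{t,a}/2$. Call this configuration $\mathcal C_t$.
2. Observe $\lambda_t$ and pull
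$$a_t\in\arg\max_a\ \big\{\mathcal S_{\lambda_t}(\mathbf y_{t,a})+\eta_tw_{t,a}^2\big\}.$$
3. Update the estimates and set $\eta_{t+1}=\eta_t+\max\{0,\varphi_{\eta_t}(\mathcal C_t)\}/D$.

The bonus is the same for every preference. It dominates for users who have little to lose, so those rounds explore. Users who have much to lose receive a safe arm.

### 4.2 Theoretical Analysis

**Definition 2.** *Let $\Phi(\eta)=\sup_{\mathcal C}\varphi_\eta(\mathcal C)$ and*
$$\Psi(T,D)=\inf_{\eta\ge0}\big\{T\Phi(\eta)+\eta D\big\}.$$
*Define $\Phi_k$ and $\Psi_k$ in the same way using configurations of at most $k$ cubes.*

The function $\Phi$ is nonincreasing, with $0\le\Phi\le\bar S$. Consequently, for $c\ge1$ and every $\eta\ge0$,
$$\Psi(T,cD)\le c\,\Psi(T,D),\qquad \min\{T\Phi(\eta),\eta D\}\le\Psi(T,D)\le T\Phi(\eta)+\eta D.\tag{1}$$
The same inequalities hold with the subscript $k$. All theorems are proved in the Appendix.

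**Theorem 1.** *Under Assumption 1 and the reward model of Section 3, MO-PB satisfies*
$$\mathcal R_T\le5\,\Psi(T,8\beta^2\Gamma).$$
*In the neural model with known $\tilde d\ge1$, this gives $\mathcal R_T=\widetilde O(\Psi(T,\tilde d^2))$.*

**Remark 1.** Step 3 needs one integral over the prior per round. A fixed price $\eta$ avoids it, and the same proof gives $\mathcal R_T\le T\Phi(\eta)+\eta D+\bar S$.

**Remark 2.** The proof uses two properties of the estimates. In each round the cubes contain the clipped means with probability at least $1-1/T$, and $\sum_tw_{t,a_t}^2\le D$. Any estimator with these properties can replace kernel regression.

## 5 Lower Bounds

### 5.1 Hard Instances

Every configuration can be turned into a hard bandit. Given $\mathcal C=(\mathbf y_a,w_a)_a$ and $n\ge1$, create an arm $(a,\mathbf z)$ for each cube $a$ and each $\mathbf z\in\{\pm1\}^n$. For an unknown $\vartheta\in\{\pm1\}^n$, its mean is
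$$\mathbf h(a,\mathbf z)=\mathbf y_a+w_a(1-b+bv)\mathbf 1,\qquad v=\langle\mathbf z,\vartheta\rangle/n.\tag{2}$$
The noise is $\xi_t\mathbf 1$, with independent $\xi_t\sim\mathcal N(0,1)$.

We use either $b=2$ with any $n$, or $b=1/2$ with $n=1$. In both cases, the copy $\mathbf z=\vartheta$ sits at the top corner of its cube, and every copy with $v\le1/2$ sits at or below the bottom corner. In the second case all means lie in $[0,1]^m$.

### 5.2 Theoretical Analysis

**Lemma 1.** *Under Assumption 1, for every configuration, every $\eta\ge0$ and every learner, the regret on (2), averaged over uniform $\vartheta$, is at least*
$$\frac1{12}\min\Big\{T\varphi_\eta(\mathcal C),\ \frac{\eta n^2}{256}\Big\}.$$

Until the learner has partly identified $\vartheta$, it pays a constant fraction of $\varphi_\eta$ per round and of $\eta$ per unit of information. Identification takes order $n^2$ units. The argument compares means only with corners, so it needs no continuity.

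**Theorem 2.** *There are absolute constants $c,C>0$ such that, for every family and prior satisfying Assumption 1, and all $T\ge1$, $d\ge2m$ and $B\ge\sqrt{2m+8}$,*
$$c\,\Psi(T,d^2)\ \le\ \mathcal R_T^*(d,B)\ \le\ C\log^2(BT)\,\Psi(T,d^2).$$

**Theorem 3.** *Suppose Assumption 1 holds, and fix integers $\ell\ge2$, $k\ge1$ and $1\le n\le T$. For every learner there is a neural instance with $K=2k$ arms, means in $[0,1]$, $B^2=4(\ell+1)kn$ and $\tilde d\le2kn+1$ on which*
$$\mathcal R_T\ge\Psi_k(T,n)/6144.$$
*Its contexts are unit vectors with two equal halves, and $\mathbf H\succ0$, as required by Assumption 2 of [Cheng et al., 2025].*

**Remark 3.** With independent noise $\mathcal N(0,\mathbf I_m)$, the divergences in the proof grow by a factor $m$. Lemma 1 then holds with $n^2/m$ in place of $n^2$, so both lower bounds lose at most a factor $m$.

**Remark 4.** The instances of Theorem 2 have at least $2^{d-m}$ arms and means in $[-3,1]$. If means must lie in $[0,1]$, the same proof with $b=1/2$ and $n=1$ gives $c\,\Psi(T,1)\ge c\,\Psi(T,d^2)/d^2$. The dependence on $T$ is unchanged.

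## 6 Consequences

### 6.1 Standard Scalarizations

We evaluate $\Psi$ for three families.

- **Hypervolume.** $\mathcal S_\lambda(\mathbf r)=c_m\min_i(r^i/\lambda^i)^m$. Here $\lambda$ is uniform on the positive part of the unit sphere, and $c_m$ is the volume of the positive part of the unit ball.
- **$\varepsilon$-constraint.** $\mathcal S_\lambda(\mathbf r)=r^1\prod_{i\ge2}\mathbb 1\{r^i\ge\lambda^i\}$, with independent uniform thresholds in $[0,1]$.
- **Directional Chebyshev.** $\mathcal S_\lambda(\mathbf r)=\min_ir^i/\lambda^i$, with $\lambda\sim\mathrm{Dirichlet}(\alpha,\dots,\alpha)$.

**Theorem 4.** *Let $m\ge2$ and $1\le D\le T$, and write $Q_\alpha=D^{\alpha/(2+\alpha)}T^{2/(2+\alpha)}$.*

*(a) For the hypervolume family, $c'_mQ_1\le\Psi_2(T,D)\le\Psi(T,D)\le2m^{2/3}Q_1$, where $c'_m>0$ depends only on $m$.*

*(b) For the $\varepsilon$-constraint family and $T\ge m^2D$, $\Psi(T,D)=\Theta(m^{2/3}Q_1)$ with absolute constants.*

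*(c) For the directional Chebyshev family, $\Psi_2(T,D)$ and $\Psi(T,D)$ are $\Theta_{m,\alpha}(Q_\alpha)$ if $0<\alpha<2$, and $\Theta_{m,\alpha}(\sqrt{DT})$ if $\alpha>2$.*

*(d) Let $\alpha\in[1,2]$. If a monotone family is $L_\lambda$-Lipschitz in the Euclidean norm with $\mathbb EL_\lambda^\alpha\le1$, then $\Psi(T,D)\le2\sqrt m\,Q_\alpha$. For some such family and prior, depending on $T/D$, we have $\Psi_2(T,D)\ge\sqrt m\,Q_\alpha/14$.*

Taking $D=d^2$ gives the linear rates in the introduction. Combining (a) with Theorem 3 gives four-armed neural instances with $\tilde d\le4n+1$ and regret $\Omega_m(n^{1/3}T^{2/3})$.

Each hypervolume scalarization is monotone and Lipschitz on the cube. Hence these two properties alone do not give $\sqrt T$ regret for any algorithm. Bounds such as those of Cheng *et al.* [2025] need a further condition on $L_\lambda$. By (d), a bounded second moment suffices for MO-PB, and no lower moment does.

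**Remark 5.** Lemma 6 of [Golovin and Zhang, 2020] states a Lipschitz constant for the hypervolume scalarization that is uniform in $\lambda$. This requires rewards bounded away from the reference point. For $m=2$ and $\lambda^1=\epsilon$, the values at $(0,1)$ and $(\epsilon,1)$ differ by $c_2$. Our hard instances lie in this region.

**Remark 6.** The slowdown in (d) needs two objectives. If $m=1$, the same cube attains the first maximum in Definition 1 for all $\lambda$. Then $\Phi(\eta)\le(\mathbb EL_\lambda)^2/(4\eta)$, so $\Psi(T,D)\le\mathbb EL_\lambda\sqrt{DT}$.

### 6.2 Learners That Only Sample the Prior

Call a learner *prior-blind* if its only access to $p$ in round $t$ is through $\lambda_1,\dots,\lambda_t$. Both MONeural-UCB and MONeural-TS are prior-blind. Their *kernel forms*, with multiplier $\gamma$, scalarize $\hat h^i_{t,a}+\gamma\sigma_{t,a}$ and independent draws from $\mathcal N(\hat h^i_{t,a},\gamma^2\sigma_{t,a}^2)$, respectively. These indices are not clipped.

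Take $\mathcal S_\lambda(\mathbf r)=\lambda^\top\mathbf r$ and two arms with orthonormal features, noise $\mathcal N(0,\mathbf I_2)$, and means
$$\mathbf h_1=(1,\tfrac12),\qquad\mathbf h_2=(0,\tfrac12+\delta),\qquad|\delta|\le\tfrac12.$$
Here $B=\sqrt2$ is valid. Fix $\alpha\in[1,2)$. The prior $p_0$ always draws $(1,0)$. The prior $p_1$ draws $(0,T^{1/\alpha})$ with probability $1/T$ and $(1,0)$ otherwise, so $\mathbb EL_\lambda^\alpha\le2$.

**Theorem 5.** *Let $T\ge2$. For a prior-blind learner, let $R_j$ be its worst regret over $\delta$ under $p_j$. Then*
$$R_1\ge\frac{T^{1/\alpha}}{13\sqrt{R_0+1}}.$$
*For the kernel forms of MONeural-UCB and MONeural-TS with $\gamma\ge\beta$, we have $R_1=\Omega\big(T^{1/\alpha}/(\gamma\sqrt{\log T})\big)$.*

For $\alpha=1$ and the usual polylogarithmic $\gamma$, this regret is nearly linear. On the same instances, MO-PB has regret $\widetilde O(\sqrt T)$ under $p_0$ and $\widetilde O(T^{2/3})$ under $p_1$, by Theorems 1 and 4(d). No prior-blind learner achieves both, because either $R_0\ge T^{1/2+1/18}$ or $R_1\ge T^{2/3+1/18}/19$.

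## 7 Conclusions

In the linear model of Theorem 2, a one-round comparison of confidence cubes determines the minimax regret of every monotone random scalarization with integrable range, up to logarithms. One index rule attains it. The prior can change the horizon exponent, and uniform hypervolume weights already raise it to $2/3$, including in neural bandits.

**Limitation and future work.** Our upper bound uses the NTK itself, and we do not analyze training at finite width. For the NTK, a gap between $\tilde d$ and $\tilde d^2$ inside $\Psi$ remains even when two cubes suffice. We also leave open the exact dependence on $m$ under independent noise and in Theorem 4(a), and the optimal regret when the prior is unknown.

## Appendix A: Proof of Theorem 1

**Confidence cubes.** The contexts span a finite-dimensional feature space, in which we work. We use Theorem 2 and Lemma 11 of [Abbasi-Yadkori *et al.*, 2011]. Under our assumptions, the first states that for each $i$, with probability at least $1-\delta$,
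$$\|\hat\theta^i_t-\theta^i\|_{\mathbf U_t}\le1+\sqrt{\log\det(B^2\mathbf U_t)+2\log(1/\delta)}\quad\text{for all }t\ge0.$$
The second states that $\sum_t\min\{1,\sigma_{t,a_t}^2\}\le2\log\det(B^2\mathbf U_T)$. Thus $\sum_tw^2_{t,a_t}\le D$ on every trajectory.

Let $G_t$ be the event that $|\hat h^i_{t,a}-h^i(\mathbf x_{t,a})|\le\beta\sigma_{t,a}$ for all $i$ and $a$. Taking $\delta=1/(mT)$ gives $\Pr(G_t^c)\le1/T$.

On $G_t$, each clipped mean lies in its cube. This is immediate if $w=1$. Otherwise, a coordinate $h$ lies in $[\hat h-w/2,\hat h+w/2]$, and there are three cases.

- If this interval lies in $[0,1]$, it equals $[y,y+w]$.
- If it starts below $0$, then $y=0$ and $h\le w$.
- If it ends above $1$, then $y=1-w$ and $h\ge1-w$.

**Regret in terms of the price.** By the choice of $a_t$,
$$0\le\max_a\mathcal S_{\lambda_t}(\mathbf y_{t,a}+w_{t,a}\mathbf 1)-\mathcal S_{\lambda_t}(\mathbf y_{t,a_t})=g_{\eta_t}(\lambda_t;\mathcal C_t)+\eta_tw_{t,a_t}^2.$$
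On $G_t$, this quantity bounds the regret of round $t$. On $G_t^c$, that regret is at most $\mathcal S_{\lambda_t}(\mathbf 1)$. The preference $\lambda_t$ is independent of $(G_t,\mathcal C_t,\eta_t)$, and the prices are nondecreasing. Therefore
$$\mathcal R_T\le\mathbb E\sum_t\big[\varphi_{\eta_t}(\mathcal C_t)+\eta_tw_{t,a_t}^2\big]+\bar S\le2D\,\mathbb E\eta_{T+1}+\bar S.$$

**The final price.** Fix $\eta\ge0$. An update that first takes the price above $\eta$ adds at most $\bar S/D$. Each later update adds at most $\Phi(\eta)/D$. Hence $D\eta_{T+1}\le D\eta+\bar S+T\Phi(\eta)$. Minimizing over $\eta$ gives
$$\mathcal R_T\le2\Psi(T,D)+3\bar S.$$
The single cube $[0,1]^m$ shows that $\Phi(\eta)+\eta\ge\bar S$. Since $T,D\ge1$, we have $\Psi(T,D)\ge\bar S$, and the theorem follows. ∎

## Appendix B: Proofs of the Lower Bounds

### B.1 Proof of Lemma 1

Write $\varphi=\varphi_\eta(\mathcal C)$, and assume $\varphi>0$, since otherwise there is nothing to prove. Let $\mathcal F_t$ be generated by the learner's random seed and the first $t$ rounds. Denote the pulled arm by $(a_t,\mathbf z_t)$, and define
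$$v_t=\frac{\langle\mathbf z_t,\vartheta\rangle}n,\qquad M_t=\frac{\|\mathbb E[\vartheta\mid\mathcal F_t]\|_1}{n},\qquad I_t=\sum_{s\le t}w_{a_s}^2,\qquad J=\frac{n^2}{256}.$$
Note that $M_0=0$. Let $\tau$ be the first $t\in[T]$ with $M_t>1/4$, or $T$ if there is none.

**Step 1: regret up to $\tau$.** The event $\{t\le\tau\}$ belongs to $\mathcal F_{t-1}$. On this event, condition on $\mathcal F_{t-1}$ and $\lambda_t$, which together determine the arm. The conditional mean of $v_t$ is at most $M_{t-1}\le1/4$. Markov's inequality for $1+v_t\ge0$ bounds the conditional probability of $v_t>1/2$ by $(5/4)/(3/2)=5/6$.

The regret of a round is always nonnegative. When $v_t\le1/2$, monotonicity shows that it is at least
$$X_t:=\max_a\mathcal S_{\lambda_t}(\mathbf y_a+w_a\mathbf 1)-\mathcal S_{\lambda_t}(\mathbf y_{a_t})\ge0.$$
The variable $X_t$ is determined by the conditioning, so the conditional expected regret is at least $X_t/6$. Definition 1 gives $X_t\ge g_\eta(\lambda_t;\mathcal C)+\eta w_{a_t}^2$. Since $\lambda_t$ is independent of $\{t\le\tau\}$, the averaged regret satisfies
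$$6\,\mathbb E_\vartheta\mathcal R_T\ge\mathbb E[\varphi\tau+\eta I_\tau].\tag{3}$$

**Step 2: information needed to stop.** Let $\mathcal G_t=\mathcal F_t\vee\sigma(\lambda_1,\dots,\lambda_T)$. Future preferences are independent of $(\vartheta,\mathcal F_t)$, so $\mathbb E[\vartheta\mid\mathcal G_t]=\mathbb E[\vartheta\mid\mathcal F_t]$. Thus $M_t$ is a nonnegative $\mathcal G$-submartingale. Because $I_{t+1}$ is $\mathcal G_t$-measurable,
$$\rho=\max\{0\le t\le T:I_t\le J\}$$
is a $\mathcal G$-stopping time.

Given the arm, the observation is equivalent to the scalar $bw_{a_t}v_t+\xi_t$. Flipping one coordinate of $\vartheta$ moves its mean by at most $4w_{a_t}/n$. Replace all observations after round $\rho$ by a constant and apply the chain rule for relative entropy. For two parameters differing in one coordinate, the laws on $\mathcal G_\rho$ have divergence at most
$$\tfrac12(4/n)^2J=\tfrac1{32}.$$
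By Pinsker's inequality, their total variation distance is at most $1/8$.

By convexity, the same bound holds between the laws conditional on $\vartheta_j=1$ and on $\vartheta_j=-1$. For a uniform sign, this distance equals $\mathbb E\big|\mathbb E[\vartheta_j\mid\mathcal G_\rho]\big|$. Averaging over $j$ gives $\mathbb EM_\rho\le1/8$. Doob's maximal inequality now yields
$$\Pr\Big(\max_{t\le\rho}M_t>\tfrac14\Big)\le\tfrac12.$$

On the complementary event, either $\tau=T$, or $\tau>\rho$ and hence $I_\tau>J$. The right side of (3) is therefore at least $\frac12\min\{T\varphi,\eta J\}$. ∎

### B.2 Proof of Theorem 2

For the upper bound, take $\Gamma=d\log(1+B^2T)$. Since $m\le B^2$, we have $8\beta^2\Gamma=O(d^2\log^2(BT))$. Apply Theorem 1 and (1).

For the lower bound, set $n=d-m\ge d/2$ and $b=2$. The means (2) are realized in $\mathbb R^d$ by
$$\phi(a,\mathbf z)=\frac{\big(\mathbf y_a+(1-b)w_a\mathbf 1,\ bw_a\mathbf z/\sqrt n\big)}{\sqrt{m+4}},\qquad\theta^i=\sqrt{m+4}\,\big(\mathbf e_i,\ \vartheta/\sqrt n\big).$$
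These satisfy $\|\phi\|\le1$ and $\|\theta^i\|^2=2m+8$.

Let $\psi=\Psi(T,n^2)$, which we may assume is positive, and let $\eta=\psi/(2n^2)$. Definition 2 gives $T\Phi(\eta)\ge\psi/2$, so some configuration has $T\varphi_\eta\ge\psi/4$. By Lemma 1, every learner has regret at least $\psi/6144$ for some $\vartheta$. Finally, (1) gives $\psi\ge\Psi(T,d^2)/4$. ∎

### B.3 Proof of Theorem 3

**Regret.** Let $\psi=\Psi_k(T,n)$ and $\eta=\psi/(2n)$. As above, choose a configuration with $T\varphi_\eta\ge\psi/4$. Repeat cubes if necessary so that it has exactly $k$.

Divide the horizon into $n$ consecutive blocks of length at least $\lfloor T/n\rfloor\ge T/(2n)$. In each block, use (2) with $b=1/2$ and a single fresh uniform sign. Earlier blocks are independent of that sign, so they can be treated as part of the learner's seed. Summing Lemma 1 over the blocks bounds the average regret below by
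$$\frac1{12}\min\Big\{\frac{T\varphi_\eta}2,\frac{\eta n}{256}\Big\}\ge\frac\psi{6144}.$$

**The kernel.** For unit vectors with inner product $s\in[0,1]$, the NTK recursion starts at $\widetilde H^{(1)}=\Sigma^{(1)}=s$ and continues with
$$\Sigma^{(j+1)}=2\mathbb E[Y_+Z_+],\qquad\widetilde H^{(j+1)}=2\Pr(Y>0,Z>0)\,\widetilde H^{(j)}+\Sigma^{(j+1)}.$$
Here $Y,Z$ are standard Gaussians with correlation $\Sigma^{(j)}$. The scaled kernel is $f(s)=(\widetilde H^{(\ell)}+\Sigma^{(\ell)})/(\ell+1)$. It is continuous, and $f(1)=1$. Both $\Sigma^{(j)}$ and $2\Pr(Y>0,Z>0)$ lie in $[0,1]$, so induction gives
$$0\le f(s)\le\frac{\ell+s}{\ell+1}.$$

**The contexts.** Call a pair consisting of a block and an arm a *type*. There are $2kn$ types. Give type $u$ in round $t$ the context $(\mathbf x',\mathbf x')/\sqrt2$, where
$$\mathbf x'=\sqrt s\,\mathbf e_u+\sqrt{1-s}\,\mathbf e_{u,t}$$
and all the vectors $\mathbf e_u,\mathbf e_{u,t}$ are orthonormal. The contexts do not depend on the signs. With $\mathbf P$ the context-by-type incidence matrix,
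$$\mathbf H=(1-f(s))\mathbf I+(f(s)-f(0))\mathbf P\mathbf P^\top+f(0)\mathbf 1\mathbf 1^\top.$$

For $s<1$ close to $1$, we have $f(s)-f(0)\ge1/(2\ell+2)$. Then $\mathbf H\succ0$ and $\mathbf H\succeq\mathbf P\mathbf P^\top/(2\ell+2)$, which implies $\mathbf P^\top\mathbf H^{-1}\mathbf P\preceq(2\ell+2)\mathbf I$. Each $\mathbf h^i$ equals $\mathbf P\mu$ for some $\mu\in[0,1]^{2kn}$. Hence $\mathbf h^{i\top}\mathbf H^{-1}\mathbf h^i\le4(\ell+1)kn$.

As $s\uparrow1$, the matrix $\mathbf H$ converges to one of rank at most $2kn$ and trace $TK$. The limit has effective dimension at most $2kn$. By continuity, $\tilde d\le2kn+1$ for $s$ close enough to $1$. ∎

## Appendix C: Proof of Theorem 4

For a configuration with $W=\max_aw_a$, Definition 1 gives
$$\varphi_\eta\le\bar S-\eta W^2,\tag{4}$$
$$g_\eta(\lambda)\le\max_a\big\{\mathcal S_\lambda(\mathbf y_a+w_a\mathbf 1)-\mathcal S_\lambda(\mathbf y_a)-\eta w_a^2\big\}.\tag{5}$$
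By (4), upper bounds on $\Phi$ need only consider $W\le\sqrt{\bar S/\eta}$.

For the lower bounds, let $E_j(w)$ be the cube of side $w$ whose bottom corner has coordinate $j$ equal to $0$ and all other coordinates equal to $1-w$. A *point* is a cube of side zero.

**Upper bounds in (a) and (b).** In both families, $\mathbb E_\lambda\max_a\mathcal S_\lambda(\mathbf r_a)$ is the volume of $\bigcup_a[\mathbf 0,\mathbf r_a]$. For (a), this is integration in polar coordinates [Golovin and Zhang, 2020, Lemma 5]. For (b), it is Fubini's theorem. In particular, $\bar S=1$.

Let $A$ and $A'$ be these unions for the bottom and top corners, respectively. If $\mathbf r\in A'$ and $\mathbf r\ge W\mathbf 1$, then $\mathbf r-W\mathbf 1\in A$. The remaining points of $A'$ have volume at most $mW$. Thus
$$\varphi_\eta\le\operatorname{vol}A'-\operatorname{vol}A\le mW,$$
and $\Phi(\eta)\le m/\sqrt\eta$. Apply (1) with $\eta=(mT/D)^{2/3}$.

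**Lower bound in (a).** Let $\eta\ge1$, $s=1/(2\sqrt m)$ and $w=\sqrt{c_ms^m/\eta}\le1$. Use the point $s\mathbf 1$ and the cube $E_1(w)$. Since $1/\sqrt m\le\max_i\lambda^i\le1$,
$$\eta w^2=c_ms^m\le\mathcal S_\lambda(s\mathbf 1)\le c_m2^{-m}.$$
The bottom corner of $E_1(w)$ has value zero. Hence the second maximum in Definition 1 is $\mathcal S_\lambda(s\mathbf 1)$, and $g_\eta\ge0$. If $\lambda^1\le w$, the top corner has value at least $c_m$, so $g_\eta\ge c_m/2$.

The ratio $\lambda^1/\|(\lambda^1,\lambda^2)\|$ is at least $\lambda^1$ and is the sine of a uniform angle in $[0,\pi/2]$. Thus $\Pr(\lambda^1\le w)\ge2w/\pi$, and $\Phi_2(\eta)\ge c_mw/\pi$. Apply (1) with $\eta=(T/D)^{2/3}$.

**Lower bound in (b).** Let $\eta=(mT/D)^{2/3}\ge m^2$ and $w=(2\eta)^{-1/2}\le1/m$. Use the point $(\frac12,1,\dots,1)$ and the cubes $E_2(w),\dots,E_m(w)$. Almost surely, $g_\eta=\frac12\mathbb 1\{\min_{j\ge2}\lambda^j\le w\}$. Therefore
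$$\Phi(\eta)\ge\tfrac12\big(1-(1-w)^{m-1}\big)\ge mw/8,$$
and (1) applies.

**Part (c).** The Beta marginal satisfies $\Pr(\lambda^1\le\epsilon)=\Theta_{m,\alpha}(\epsilon^\alpha)$ on $(0,1]$. Let $\lambda_{\min}=\min_i\lambda^i$. We have $\mathcal S_\lambda\le m$, and adding $w\mathbf 1$ increases $\mathcal S_\lambda$ by at most $w/\lambda_{\min}$. By (5),
$$\Phi(\eta)\le\mathbb E\min\Big\{m,\frac1{4\eta\lambda_{\min}^2}\Big\}=\int_0^m\Pr\big(\lambda_{\min}<(4\eta u)^{-1/2}\big)\,du.$$
For $\alpha<2$, the integral is $O_{m,\alpha}(\eta^{-\alpha/2})$. For $\alpha>2$, we have $\mathbb E\lambda_{\min}^{-2}<\infty$, so the bound is $O_{m,\alpha}(1/\eta)$.

For the lower bounds, let $\eta\ge1$ and $w=(2m\eta)^{-1/2}$. Use the cube $E_1(w)$ and the point $\mathbf 1/(2m)$, whose value lies in $[1/(2m),1/2]$. As in (a), $g_\eta\ge0$ almost surely, and $g_\eta\ge1/2$ when $\lambda^1\le w$. Hence $\Phi_2(\eta)=\Omega_{m,\alpha}(\eta^{-\alpha/2})$. Also, the single cube with bottom corner $\mathbf 0$ and side $1/(2\eta)$ gives $\Phi_2(\eta)\ge1/(4\eta)$.

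Apply (1) with $\eta=(T/D)^{2/(2+\min\{\alpha,2\})}$.

**Part (d).** Multiplying a family by a positive constant multiplies $\Psi$ and $\Psi_k$ by that constant. Set $\eta=(T/D)^{2/(2+\alpha)}\geq1$, so that $T\eta^{-\alpha/2}=\eta D=Q_\alpha$.

For the upper bound, consider $\mathcal S_\lambda/\sqrt m$. Its increments along $w\mathbf 1$ are at most $L_\lambda w$, and its mean range is at most $\mathbb EL_\lambda\le1$. We may therefore assume $W\le\eta^{-1/2}$. By (5),
$$g_\eta\le\min\{L_\lambda\eta^{-1/2},L_\lambda^2\eta^{-1}\}\le(L_\lambda\eta^{-1/2})^\alpha.$$
So $\Phi(\eta)\le\eta^{-\alpha/2}$ for the scaled family, and (1) gives the claim.

For the lower bound, split the objectives into two groups of size at least $m/3$, with averages $\bar r_1$ and $\bar r_2$. Put $w=\eta^{-1/2}$. Use the scalarization $2\bar r_2/w$ with probability $(w/2)^\alpha$, and $\bar r_1$ otherwise.

Take the cube $[0,w]^m$ and the point equal to $1$ on the first group and $0$ on the second. Then $g_\eta=1$ for the first scalarization and $g_\eta=0$ for the second. Thus $\Phi_2(\eta)\ge\eta^{-\alpha/2}/4$ and $\Psi_2\ge Q_\alpha/4$.

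Multiplying this family by $\frac12\sqrt{m/3}$ gives $\mathbb EL_\lambda^\alpha\le2^{1-\alpha}\le1$ and $\Psi_2\ge\sqrt m\,Q_\alpha/14$. ∎

## Appendix D: Proof of Theorem 5

**The general bound.** Under $p_0$, the regret equals the expected number of pulls of arm 2. Compare the instances $\delta=\pm\Delta$, where $\Delta=1/(2\sqrt{R_0+1})$.

Under $p_1$, let $\tau$ be the first round with preference $(0,T^{1/\alpha})$. Then $\Pr(\tau\le T)\ge1-1/e$. Given $\tau=t$, the earlier history of a prior-blind learner has the same law as under $p_0$. Its divergence between the two instances is at most $2\Delta^2R_0\le1/2$, so its total variation distance is at most $1/2$.

Averaged over the two instances, the learner therefore picks the wrong arm in round $t$ with probability at least $1/4$. This costs $T^{1/\alpha}\Delta$. Consequently,
$$R_1\ge\frac{1-1/e}4\,T^{1/\alpha}\Delta\ge\frac{T^{1/\alpha}}{13\sqrt{R_0+1}}.$$

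**UCB and TS.** It remains to show that $R_0=O(\gamma^2\log T)$. Let $N=\lceil9\gamma^2(1+\sqrt{2\log T})^2\rceil$, and let $G_t$ be the event from Appendix A. An arm with at least $N$ pulls has $\sigma_{t,a}\le N^{-1/2}$. On $G_t$, its index under $p_0$ is then within $1/3$ of its first mean. This holds surely for UCB, and with conditional probability at least $1-1/T$ for TS.

We count the pulls of arm 2 in four kinds of rounds.

1. Rounds in which $G_t$ fails contribute at most $1$ in expectation.
2. Rounds in which arm 2 has fewer than $N$ earlier pulls contribute at most $N$.
3. Suppose $G_t$ holds, arm 2 has at least $N$ pulls, and arm 1 has fewer than $N$. The index of arm 1 is at least $1$ with probability at least $\Pr(\mathcal N(0,1)\ge1)>0.158$. Independently, the index of arm 2 is at most $1/3$ with probability at least $1/2$. So arm 1 is pulled with probability greater than $1/13$, and there are at most $13N$ such rounds in expectation.
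4. If $G_t$ holds and both arms have at least $N$ pulls, arm 2 is pulled with probability at most $2/T$.

Hence $R_0\le14N+3=O(\gamma^2\log T)$. ∎
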